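# The Error Floor of Progressive Gradient Transmission: When Unequal Uploads Help Vehicular Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular federated learning (VFL) with progressive gradient transmission, each vehicle sends its gradient entries from largest to smallest until its uplink ends. The discarded entries can make training stall at an error floor. The known bound on this floor is convex in the upload length, so it recommends equal uploads. However, it is only an upper bound. In this paper, we ask how the floor itself depends on the distribution of upload lengths. For power-law compressible gradients and lengths independent of the gradients, we determine the worst-case floor for every length distribution and every noise level, up to factors depending only on the compressibility exponent. At low noise we find the exact constant: if the nonzero lengths are bounded, with mean $\bar k$ and Gini coefficient $G\le 1/2$, the floor is asymptotically that of a fixed length $\bar k/(1-G)$. Equal uploads are strictly the worst use of a given mean budget in this regime. If every vehicle must be served, the best distribution of mean $k$ is worth $\Theta(k\log^2k)$ entries. At high noise, the floor is governed by the larger of two independent nonzero lengths, and granting one entry to otherwise idle vehicles can raise it by an unbounded factor.

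## I. Introduction

In VFL, a roadside unit (RSU) trains a model from the gradients of passing vehicles. A vehicle cannot know in advance how much of its gradient the channel will carry. It may also never return, so it cannot save the unsent part for a later round.

The FedPGT scheme of Yan *et al.* [1] is designed for this setting. Each vehicle sends its entries in decreasing order of magnitude, and the RSU averages whatever arrives. If sorted magnitudes decay as $i^{-\alpha}$, the convergence bound of [1] charges a vehicle that uploads $k$ entries a penalty proportional to $(k+1)^{-(2\alpha-1)}$. The scheduler is designed to minimize the total penalty. By convexity, this objective favors equal uploads among identical vehicles and treats fluctuation as a loss.

We ask whether the learning process has the same preference: *for a given average number of uploaded entries, does training stall earlier when the lengths are equal or when they are unequal?* With a fixed length $k$, noise on $k$ coordinates can hide the entire signal. With varying lengths, the long uploads see past those coordinates, and more noise may be needed to stop progress. A bound that adds up individual truncation errors cannot detect this effect.

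In this work, we characterize the floor itself. Our results are the following.

- We prove a dimension-free convergence bound for every distribution of upload lengths, and a matching lower bound on convex problems with any number of vehicles.
- We find the floor exactly when all nonzero lengths are equal. At low noise, we find its exact asymptotics whenever the Gini coefficient is at most $1/2$.
- We show that equal lengths are strictly the worst allocation at low noise, and we determine the largest possible gain when no vehicle is left idle. At high noise, we show that short uploads can be far more harmful than empty ones.

Sections II and III cover earlier work and the model. Section IV characterizes the floor, and Section V studies its dependence on the length distribution. Section VI gives examples, and Section VII concludes.

## II. Related Work

### A. Sparsification in Federated Learning

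Power-law decay of sorted gradients is studied empirically in [2]. The authors of [3] remove the bias of top-$k$ sparsification with a local error memory. The authors of [4] also use such a memory and let a threshold determine the number of entries. Both approaches need clients that return.

Other schemes change what is sent. The authors of [5] subsample the large entries, and the authors of [6] send a reweighted difference between consecutive compression levels, with the level chosen at random. We keep the transmission order and the aggregation rule of [1] and study the effect of the lengths alone.

### B. Error Floors of Biased Gradient Methods

The authors of [7] show that memoryless distributed top-$k$ descent can diverge. The authors of [8] derive a floor that is tight over a general class of biased oracles. Combined with the usual contraction inequality for top-$k$, it gives $s^2(I/\mathbb EK-1)$ for dimension $I$, gradient variance $s^2$ and upload length $K\le I$. This grows with the dimension and depends only on the mean length. The authors of [9] obtain a floor that decays with the number of clients, under an additional assumption on the averaged compression error. Our lower bound shows that no such decay holds in our model. For gradient clipping, matching bounds on the floor appear in [10].

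The closest result is Theorem 1 of [1], recalled in (3). We know of no earlier matching bounds for random upload lengths. We borrow the rescaling of a biased compressor from [7] and the Huber-type hard objective from [8]. Lemma 1 is in the spirit of the commutator estimates associated with the Kalton–Peck map [11], but we prove it directly.

## III. System Model

### A. VFL Model

Vehicles are sampled independently from a population $\mathcal P$. Vehicle $n$ has a loss $F_n$ on $\mathbb R^I$, and the global loss is $F=\mathbb E_{n\sim\mathcal P}F_n$. In round $r$, each of $N^{(r)}\ge1$ fresh vehicles computes a stochastic gradient $g_n^{(r)}$ at the current model $w^{(r-1)}$. Given the past, these gradients are i.i.d. with mean $\nabla F(w^{(r-1)})$.

### B. Progressive Gradient Transmission

Write $v_1^*\ge v_2^*\ge\cdots$ for the sorted magnitudes of a vector $v$, padded with zeros. The operator $\Psi_k$ keeps the $k$ largest-magnitude entries and zeroes the rest, with ties broken by index. Thus $\Psi_0=0$, and $\Psi_k$ is the identity for $k\ge I$. As in [1], the update is

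$$w^{(r)}=w^{(r-1)}-\frac{\eta}{N^{(r)}}\sum_{n=1}^{N^{(r)}}\Psi_{k_n^{(r)}}\big(g_n^{(r)}\big).\tag{1}$$

The channel and the scheduler determine the list $(k_1^{(r)},\dots,k_{N^{(r)}}^{(r)})$. Except in Section V-C, these lists are i.i.d. across rounds and independent of the sampled vehicles and data. Lengths within a round may be arbitrarily dependent.

Let $K\in\{0,1,2,\dots\}$ be the length of a uniformly chosen vehicle in a round, and let $K'$ be an independent copy. Put $p_i=\mathbb P(K\ge i)$ and assume $p_1>0$. The averaged operator $T(v)=\mathbb E_K\Psi_K(v)$ multiplies the entry of rank $i$ by $p_i$.

## IV. Problem Formulation and Convergence Analysis

### A. Problem Formulation

Fix $C,s,L>0$ and $\alpha>1/2$, and put $\beta=2\alpha-1$. The symbols $\lesssim$ and $\asymp$ hide positive factors depending only on $\alpha$. We use the assumptions of [1] with common compressibility parameters.

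*Assumption 1:* Every stochastic gradient lies in $\mathcal C=\{v: v_i^*\le Ci^{-\alpha}\text{ for all }i\}$.

*Assumption 2:* At every $w$, the stochastic gradient $g$ of a random vehicle satisfies $\mathbb E\|g-\nabla F(w)\|^2\le s^2$. In the notation of [1], $s^2=\sigma^2+\delta^2$ combines sampling noise and data heterogeneity.

*Assumption 3:* Every $F_n$ is $L$-smooth, and $\Delta=F(w^{(0)})-\inf F$ is finite.

**Definition 1 (Error Floor).** Let

$$Y=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla F(w^{(r)})\|^2,\qquad \mathcal E(K,s)=\sup\,\limsup_{\eta\to0}\,\limsup_{R\to\infty}Y.\tag{2}$$

The supremum is over all dimensions, learning problems and initial models satisfying Assumptions 1–3. Our bounds on $\mathcal E$ depend on the scheduler only through the law of $K$.

In this notation, Theorem 1 of [1] gives

$$\mathcal E(K,s)\le 2s^2\,\mathbb E\frac1{N^{(1)}}+\frac{4\alpha C^2}{\beta}\,\mathbb E(K+1)^{-\beta}.\tag{3}$$

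### B. Convergence Analysis

For a random vector $g$ with mean $\mu$, define the *drift* $D=\mathbb E\langle\mu,\Psi_K(g)\rangle$. Let $D(w)$ be the drift of the stochastic gradient at $w$. Every $v\in\mathcal C$ satisfies

$$\|v\|^2\le 2\alpha C^2/\beta,\qquad \|v-\Psi_k(v)\|^2\le C^2k^{-\beta}/\beta\quad(k\ge1).\tag{4}$$

Applying smoothness to (1) and telescoping therefore gives

$$\frac1R\sum_{r=0}^{R-1}\mathbb E D(w^{(r)})\le\varepsilon:=\frac{\Delta}{\eta R}+\frac{\eta L\alpha C^2}{\beta}.\tag{5}$$

To bound the drift from below, we move the nonlinear operator from the random vector to its mean. Let $M_k(v)=k^{-1}\sum_{i\le k}v_i^*$.

**Lemma 1 (Exchange Inequality).** *For all $\mu,g\in\mathbb R^I$ and $k\ge1$,*

$$\langle\mu,\Psi_k(g)\rangle\ge\langle\Psi_k(\mu),g\rangle-5k\,M_k(\mu)\,M_k(g-\mu).$$

*Proof:* See Appendix A. □

The first term on the right is linear in $g$, so its expectation is $\|\Psi_k(\mu)\|^2$. The error terms are summable over dyadic $k$. We therefore group lengths by octave. For integers $\ell\ge0$ and $m\ge1$, define

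$$\pi_\ell=\mathbb P(2^\ell\le K<2^{\ell+1}),\qquad W_\ell=\mathbb P(K\ge2^\ell),\qquad h_\ell=\pi_\ell^2/W_\ell,$$

$$e_\ell=C^22^{-\beta\ell},\qquad \omega_m=\mathbb E\min(K,m)/m,$$

with $0/0=0$. Let $j\ge0$ be the least integer with $e_j\le s^2$. Let $H_j=\max_{\ell<j}h_\ell$, with $H_0=0$. Finally, put

$$A=s^2H_j+\sum_{\ell\ge j}h_\ell e_\ell,\qquad \mathcal B(K,s)=\inf_{m\ge1}\left\{C^2m^{-\beta}+\frac{A}{\omega_m}\right\}.\tag{6}$$

Informally, $A$ measures how fast noise can push the model uphill, while $\omega_m$ is the delivered fraction of a signal spread over $m$ coordinates.

**Theorem 1 (Convergence Bound).** *For all $\eta>0$ and all integers $R,m\ge1$,*

$$Y\lesssim C^2m^{-\beta}+\frac{A+\varepsilon}{\omega_m}.$$

*Proof:* See Appendix B. □

### C. Matching Lower Bound

The next lemma turns a gradient distribution with no downhill drift into a hard learning problem.

**Lemma 2 (Stalling Criterion).** *Let $g$ take finitely many values, with mean $\mu\ne0$ and $\mathbb E\|g-\mu\|^2\le s^2$. Suppose that $g-\theta\mu\in\mathcal C$ for all $\theta\in[0,1]$. If $D<0$, or if $\langle\mu,\Psi_K(g)\rangle=0$ almost surely, then $\mathcal E(K,s)\ge\|\mu\|^2$.*

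*Proof:* See Appendix C. □

**Theorem 2 (Error Floor).** *For every law of $K$ and every $s>0$,*

$$\mathcal E(K,s)\asymp\mathcal B(K,s).$$

*The lower bound holds with convex losses, exact local gradients and any number of vehicles.*

*Proof:* See Appendix D. □

**Remark 1.** Conditioning $K$ on $K\ge1$ divides both $A$ and $\omega_m$ by $p_1$, so it leaves $\mathcal B$ unchanged. Empty uploads enlarge only the transient term $\varepsilon/\omega_m$ in Theorem 1. In (3), they receive the largest penalty.

## V. Effect of the Upload-Length Distribution

### A. Exact Floors

The mean and the Gini coefficient of the nonzero lengths are

$$\bar k=\mathbb E[K\mid K\ge1],\qquad G=\frac{\mathbb E\big[\,|K-K'|\ \big|\ K,K'\ge1\big]}{2\bar k}.$$

Define $\Phi(x)=\frac{2\alpha}{\beta}C^{1/\alpha}x^{1-1/(2\alpha)}$.

**Theorem 3 (Exact Constants).** *Suppose that $K\le k$ almost surely, for an integer $k$.*

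*(a) For every $s>0$,*

$$\mathcal E(K,s)\ge\sum_{i>k}\min\left\{\frac{s^2}{k},\,C^2i^{-2\alpha}\right\},$$

*with equality if $K\in\{0,k\}$ almost surely.*

*(b) If $G\le1/2$, then as $s\to0$,*

$$\mathcal E(K,s)=(1+o(1))\,\Phi\!\left(\frac{s^2}{\kappa}\right),\qquad \kappa=\frac{\bar k}{1-G}=\frac{(\mathbb EK)^2}{\mathbb E\min(K,K')}.\tag{7}$$

*(c) If $G>1/2$, then $\mathcal E(K,s)\le(1+o(1))\,\Phi\big(s^2/(4G\bar k)\big)$ as $s\to0$.*

*Proof:* See Appendix E. □

A fixed length $k$ has $\kappa=k$. Equation (7) thus says that inequality among the uploads multiplies their worth by $1/(1-G)$.

### B. Low-Noise and High-Noise Regimes

**Corollary 1 (Two Regimes).** *Let $H=\sup_\ell h_\ell$.*

*(a) If $K$ is bounded, then $\mathcal E(K,s)\asymp\Phi(s^2H/\mathbb EK)$ for all sufficiently small $s$.*

*(b) If $s\ge C$, then $\mathcal E(K,s)\asymp C^2\,\mathbb E[\max(K,K')^{-\beta}\mid K,K'\ge1]$.*

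Up to constants, the equivalent fixed length at low noise is therefore $\mathbb EK/H$, whatever the Gini coefficient.

**Corollary 2 (Worst and Best Allocations).** *Let $k\ge2$ be an integer.*

*(a) Every bounded, nonconstant $K$ with mean $k$ satisfies*

$$\limsup_{s\to0}\frac{\mathcal E(K,s)}{\mathcal E(k,s)}<1.$$

*(b) Over bounded laws with $K\ge1$ and $\mathbb EK\le k$, the supremum of $\mathbb EK/H$ is $\Theta(k\log^2k)$.*

*Proof of both corollaries:* See Appendix F. □

**Remark 2.** For a given mean, the constant law uniquely minimizes the length-dependent term of (3). At low noise, it has a strictly larger floor than any other fixed bounded law.

**Remark 3.** Some restriction on $G$ is necessary in (7). For an integer $d\ge2$, let $K=d^2$ with probability $1/d$, and let $K=1$ otherwise. Then $\bar k/(1-G)\asymp d^2$, whereas $\mathbb EK/H\asymp d$.

### C. Schedulers That Observe the Gradients

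The scheduler of [1] uses fitted compressibility parameters, so its lengths may depend on the gradients. A weaker guarantee holds under any such dependence.

**Proposition 1.** *Let $N^{(r)}$ be fixed before the vehicles of round $r$ are sampled, and let the lengths depend arbitrarily on the past and on the current gradients. Suppose that $\mathbb E[\min(K,m)\mid\text{past}]\ge m\omega>0$ in every round. Then*

$$Y\le\frac{2C^2m^{-\beta}}{\beta}+\frac{6s^2+4\varepsilon}{\omega}.$$

*Proof:* See Appendix G. □

For bounded lengths with conditional mean at least $k$, take $\omega=k/m$ and optimize over large $m$. The low-noise floor is $O(\Phi(s^2/k))$. Even gradient-dependent fluctuation thus costs at most a constant factor in this regime.

## VI. Analytical Examples

Table I evaluates (3), Theorem 3 and Corollary 1 for four laws with the same mean $k\ge2$. The second and fourth columns give orders, and the last row assumes $\beta\notin\{1,2\}$.

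**Table I. Upload-length distributions with mean $k$.**

| Law of $K$ | Last term of (3) | Low-noise length $\kappa$ | Floor for $s\ge C$ |
|---|---|---|---|
| Always $k$ | $C^2k^{-\beta}$ | $k$ | $C^2k^{-\beta}$ |
| Uniform on $\{0,2k\}$ | $C^2$ | $2k$ | $C^2k^{-\beta}$ |
| Uniform on $\{1,2k-1\}$ | $C^2$ | $2k^2/(k+1)$ | $C^2$ |
| Uniform on $\{1,\dots,2k-1\}$ | $C^2k^{-\min(\beta,1)}$ | $3k(2k-1)/(4k-1)$ | $C^2k^{-\min(\beta,2)}$ |

By Theorem 3(a), the second law has a strictly smaller floor than the first at every noise level. Now give its idle vehicles one entry each, so that $K$ is uniform on $\{1,2k\}$. The bound (3) improves, but by Corollary 1(b) the high-noise floor grows by a factor of order $k^\beta$. The floor is therefore not monotone in the upload lengths.

## VII. Conclusion

We determined the worst-case error floor of progressive gradient transmission for every distribution of upload lengths. At low noise, unequal lengths lower the floor, and for moderate inequality the Gini coefficient gives the exact gain. At high noise, short nonempty uploads can dominate the floor.

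These results concern worst-case behavior over long training runs, and they do not contradict the finite-horizon experiments of [1]. The exact low-noise constant for $G>1/2$ remains open. Our general hard instances let the model drift without bound, so the floor under additional curvature assumptions is another subject for future work.

## Appendix A: Proof of Lemma 1

The case $k\ge I$ is immediate, so let $k<I$. Put $\xi=g-\mu$, $\tau=g_k^*$ and $\tau'=\mu_k^*$. Since $M_k$ is a norm,

$$\tau\le M_k(g)\le M_k(\mu)+M_k(\xi),\qquad \tau'\le M_k(\mu).$$

Let $S$ contain the indices selected for $g$ but not for $\mu$, and let $S'$ contain those selected for $\mu$ but not for $g$. Then $|S|=|S'|\le k$, and

$$Z:=\langle\mu,\Psi_k(g)\rangle-\langle\Psi_k(\mu),g\rangle=\sum_{i\in S}\mu_ig_i-\sum_{i\in S'}\mu_ig_i.$$

On $S$ we have $|g_i|\ge\tau$ and $|\mu_i|\le\tau'$. On $S'$ we have $|g_i|\le\tau$.

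If $M_k(\xi)\ge M_k(\mu)$, then

$$|Z|\le k\tau'M_k(g)+k\tau M_k(\mu)\le4kM_k(\mu)M_k(\xi).$$

Otherwise $\tau\le2M_k(\mu)$, and we bound the terms individually.

- For $i\in S'$, we have $\mu_ig_i\le\tau|\mu_i|\le\tau^2+\tau|\xi_i|$.
- For $i\in S$ with $\mu_ig_i\ge0$, we have $\mu_ig_i\ge\tau|\mu_i|\ge\tau^2-\tau|\xi_i|$.
- For $i\in S$ with $\mu_ig_i<0$, we have $|\xi_i|\ge|g_i|\ge\tau$. Hence $\mu_ig_i\ge-\tau'|\xi_i|\ge\tau^2-(\tau+\tau')|\xi_i|$.

The terms $\tau^2$ cancel because $|S|=|S'|$. Thus $Z\ge-(2\tau+\tau')kM_k(\xi)\ge-5kM_k(\mu)M_k(\xi)$. □

## Appendix B: Proof of Theorem 1

Fix $w$. Let $g$ be the stochastic gradient there, with mean $\mu$ and noise $\xi=g-\mu$. We write $\mathbb E[X;E]$ for $\mathbb E[X\mathbf 1_E]$. Define

$$Q=\mathbb E\big[\|\Psi_K(\mu)\|^2;K<2^j\big]+W_j\|\mu\|^2\ \ge\ \mathbb E\|\Psi_K(\mu)\|^2.$$

*1) Short uploads.* Hardy's inequality [12] states that $\sum_{i\le k}\big(i^{-1}\sum_{i'\le i}a_{i'}\big)^2\le4\sum_{i\le k}a_i^2$ for $a_i\ge0$. The sequence $M_i(v)$ is nonincreasing, and $(2^{\ell-1},2^\ell]$ contains at least $2^{\ell-1}$ integers. Hence

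$$\sum_{\ell:\,2^\ell\le k}2^\ell M_{2^\ell}(v)^2\le8\|\Psi_k(v)\|^2.$$

Averaging with $k=K$ and $v=\mu$, and letting $k\to\infty$ with $v=\xi$, gives

$$\sum_\ell W_\ell2^\ell M_{2^\ell}(\mu)^2\le8Q,\qquad \mathbb E\sum_\ell2^\ell M_{2^\ell}(\xi)^2\le8s^2.$$

For $\ell<j$ we have $\pi_\ell\le\sqrt{H_jW_\ell}$. Lemma 1 and Cauchy–Schwarz now yield

$$\begin{aligned}\mathbb E\big[\|\Psi_K(\mu)\|^2-\langle\mu,\Psi_K(g)\rangle;K<2^j\big]&\le10\sum_{\ell<j}\pi_\ell2^\ell M_{2^\ell}(\mu)\,\mathbb EM_{2^\ell}(\xi)\\&\le80\sqrt{Qs^2H_j}\le80\sqrt{QA}.\end{aligned}\tag{8}$$

*2) Long uploads.* For fixed $g$, let $b(g)=\mathbb E_K[g-\Psi_K(g);K\ge2^j]$. The selected supports are nested, so

$$\langle g-\Psi_k(g),g-\Psi_{k'}(g)\rangle=\|g-\Psi_{\max(k,k')}(g)\|^2.$$

By (4), $\beta\|b(g)\|^2$ is at most

$$\begin{aligned}C^2\,\mathbb E\big[\max(K,K')^{-\beta};K,K'\ge2^j\big]&\le\sum_{\ell,\ell'\ge j}\pi_\ell\pi_{\ell'}\sqrt{e_\ell e_{\ell'}}\,2^{-\beta|\ell-\ell'|/2}\\&\lesssim\sum_{\ell\ge j}\pi_\ell^2e_\ell\le W_jA.\end{aligned}\tag{9}$$

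The middle step uses $2xy\le x^2+y^2$ and a geometric series. It follows that

$$W_j\|\mu\|^2-\mathbb E\big[\langle\mu,\Psi_K(g)\rangle;K\ge2^j\big]=\langle\mu,\mathbb Eb(g)\rangle\lesssim\sqrt{QA}.$$

Adding (8) gives $Q-D\le c_1\sqrt{QA}$ for some $c_1=c_1(\alpha)$. Therefore

$$Q\le2D+c_1^2A.\tag{10}$$

*3) Recovering the gradient norm.* We claim that, for every $m\ge1$,

$$\omega_m\|\mu\|^2\lesssim Q+A+\omega_mC^2m^{-\beta}.\tag{11}$$

Since $\Psi_m(\mu)$ is a best $m$-sparse approximation of $\mu$, (4) gives

$$\|\mu-\Psi_m(\mu)\|^2\le\mathbb E\|\mu-\Psi_m(g)\|^2\le2s^2+2C^2m^{-\beta}/\beta.\tag{12}$$

Also $\|\Psi_k(\mu)\|^2\ge\frac{\min(k,m)}m\|\Psi_m(\mu)\|^2$. Thus

$$\omega_m\|\mu\|^2\le Q+\omega_m\big(2s^2+2C^2m^{-\beta}/\beta\big).\tag{13}$$

If $m<2^j$, then $s^2<e_{j-1}\le2^\beta C^2m^{-\beta}$, and (11) follows.

If $m\ge2^j$, then $\omega_m\le\omega$, where

$$\omega:=\omega_{2^j}=W_j+2^{-j}\,\mathbb E[K;K<2^j].$$

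It suffices to prove $\omega\|\mu\|^2\lesssim Q+A$. This is immediate if $W_j\ge\omega/2$. Otherwise, Cauchy–Schwarz and $\sum_{\ell<j}2^\ell W_\ell\le2\,\mathbb E\min(K,2^j)$ give

$$\frac\omega2\le\sum_{\ell<j}2^{\ell+1-j}\sqrt{H_jW_\ell}\le\Big(2H_j\sum_{\ell<j}2^{\ell+1-j}W_\ell\Big)^{1/2}\le\sqrt{8H_j\omega}.$$

Hence $\omega s^2\le32H_js^2\le32A$. Applying (13) at $m=2^j$ and using $e_j\le s^2$ proves (11).

Substitute (10) into (11), average over the iterates, and apply (5). This gives the theorem. □

## Appendix C: Proof of Lemma 2

Define a convex function $\phi\ge0$ by $\phi(-\infty)=0$ and

$$\phi'(y)=\min\{1,\max\{0,\,1+Ly/\|\mu\|^2\}\}.$$

Give each vehicle an independent copy of $g$ as its type, and the convex, $L$-smooth loss

$$F_g(w)=\langle g-\mu,w\rangle+\phi(\langle\mu,w\rangle).$$

Then $F(w)=\phi(\langle\mu,w\rangle)\ge0$. Moreover, $\nabla F_g=g-(1-\phi')\mu\in\mathcal C$ and $\nabla F_g-\nabla F=g-\mu$. Assumptions 1–3 therefore hold.

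Let $y_r=\langle\mu,w^{(r)}\rangle$, and start from $y_0=1$. While $y_{r-1}\ge0$, the local gradients equal the types $g_n$, the global gradient equals $\mu$, and $y_r=y_{r-1}+\eta X_r$, where

$$X_r=-\frac1{N^{(r)}}\sum_n\big\langle\mu,\Psi_{k_n^{(r)}}(g_n)\big\rangle.$$

Defined through the types sampled in round $r$, the variables $X_r$ are bounded, i.i.d. and do not depend on $\eta$. They either vanish or have mean $-D>0$. By the strong law of large numbers, $\inf_r\sum_{i\le r}X_i>-\infty$ almost surely. The probability that $y_r\ge0$ for all $r$ thus tends to one as $\eta\to0$. On that event, $\nabla F(w^{(r)})=\mu$ in every round. □

## Appendix D: Proof of Theorem 2

Theorem 1 gives the upper bound. For the lower bound, we combine noisy blocks that drift uphill with a constant block that carries the gradient norm.

*1) The constant block.* Put $x_\ell=\min(s^2,e_\ell)$. Since $h_\ell\le\pi_\ell$,

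$$0<A\le\sum_\ell h_\ell x_\ell\le C^2\omega_1.$$

There is therefore a largest integer $m\ge1$ with $C^2m^{-\beta}\omega_m\ge A$. By maximality and $\omega_{m+1}\ge\omega_m/2$,

$$\mathcal B\le2A/\omega_{m+1}\le4A/\omega_m.$$

Set $J=2\cdot40^{1/\beta}$ and $t^2=A/(2000Jm\omega_m)$. Then $t\le Cm^{-\alpha}$ and $mt^2\gtrsim\mathcal B$.

*2) Choice of octaves.* There is a finite set $\Lambda$ of indices, spaced at least four apart, such that

$$\sum_{\ell\in\Lambda}h_\ell x_\ell\ge A/10,\qquad\sum_{\ell\in\Lambda}x_\ell\lesssim s^2.$$

If $s^2H_j\ge A/2$, take one index attaining $H_j$. Otherwise, take a long enough finite part of a suitable residue class modulo four in $\{\ell\ge j\}$.

Put $b_\ell=\sqrt{2^{-\ell}x_\ell}\le C2^{-\alpha\ell}$. Splitting the following sum according to whether $2^\ell\le Jm$ gives

$$\sum_{\ell:\,b_\ell\le t}h_\ell x_\ell\le t^2\,\mathbb E\min(K,Jm)+\omega_{m+1}C^2(Jm)^{-\beta}\le\frac A{2000}+\Big(\frac2J\Big)^\beta A\le\frac A{20}.$$

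Delete from $\Lambda$ all indices with $b_\ell\le t$ or $h_\ell=0$. The remaining set satisfies $\sum_{\ell\in\Lambda}h_\ell x_\ell\ge A/20$.

*3) The gradient distribution.* List blocks of $2^{\ell+2}$ coordinates for $\ell\in\Lambda$ in increasing order. Follow them by $m$ coordinates that always equal $t$.

Fix $\rho\in(0,1]$. With a probability $q_\ell$ chosen below, all entries of block $\ell$ equal $b_\ell$. Otherwise, a uniformly chosen half of them equal $-(1+\rho)b_\ell$, and the rest equal $b_\ell$. Since $b_{\ell+4}\le b_\ell/4$ and $b_\ell>t$, the blocks occupy consecutive ranks in the listed order. Block $\ell$ is preceded by $r_\ell\le\frac{16}{15}2^{\ell-2}\le2^{\ell-1}$ coordinates.

*4) The drift.* For block $\ell$, let

$$U=\sum_{i=1}^{2^{\ell+1}}p_{r_\ell+i},\qquad V=\sum_{i=1}^{2^{\ell+1}}p_{r_\ell+2^{\ell+1}+i}.$$

An upload with $2^\ell\le K<2^{\ell+1}$ contains at least $2^{\ell-1}$ of the ranks counted by $U$ and none of those counted by $V$. No upload contains more of the latter than of the former. Hence $U-V\ge2^{\ell-1}\pi_\ell$. Also $V\le2^{\ell+1}W_\ell$. Since $d^2/(d+V)$ increases with $d>0$,

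$$\frac{(U-V)^2}U\ge\frac{2^{2\ell-2}\pi_\ell^2}{2^{\ell-1}\pi_\ell+2^{\ell+1}W_\ell}\ge\frac{2^\ell h_\ell}{10}.$$

As $\rho\to0$, the common mean of the block's coordinates tends to $q_\ell b_\ell$. Negative entries rank first within the block, so the expected sum of $T(g)$ over the block tends to

$$b_\ell\big[q_\ell(U+V)+(1-q_\ell)(V-U)\big]=b_\ell\big[2q_\ell U-(U-V)\big].$$

Choose $q_\ell=(U-V)/(4U)$. The block's contribution to $D$ then tends to

$$-\frac{b_\ell^2(U-V)^2}{8U}\le-\frac{h_\ell x_\ell}{80}.$$

These limits sum to at most $-A/1600$. The constant block contributes at most $t^2\sum_{i\le m}p_i=t^2m\omega_m\le A/4000$. Thus $D<0$ for small $\rho$.

*5) Admissibility.* The variance of $g$ is at most $16\sum_{\ell\in\Lambda}x_\ell\lesssim s^2$. Let $\theta\in[0,1]$. A coordinate $i$ in block $\ell$ has $i\le2^{\ell+3}$ and $|g_i-\theta\mu_i|\le3b_\ell$. With $m'=\max(m,2^{\max\Lambda})$, a coordinate in the constant block has $i\le9m'$ and $|g_i-\theta\mu_i|\le t\le C(m')^{-\alpha}$. In both cases,

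$$|g_i-\theta\mu_i|\le3\cdot9^\alpha Ci^{-\alpha}.$$

Multiplying $g$ by a small constant depending only on $\alpha$ preserves $D<0$ and meets all hypotheses of Lemma 2. Hence $\mathcal E\gtrsim mt^2\gtrsim\mathcal B$. □

## Appendix E: Proof of Theorem 3

Comparison with an integral shows that, for every fixed $k_0$,

$$\sum_{i>k_0}\min(x,C^2i^{-2\alpha})=(1+o(1))\Phi(x)\qquad(x\to0).\tag{14}$$

*1) Upper bounds.* Fix $0<c<2/p_1$. Put $\gamma_i=1-(1-cp_i)^2$ and $\kappa(c)=\sum_i\gamma_i$. Then $\gamma_i\in[0,1]$, $\gamma_1>0$, and $\gamma_i=0$ for $i>k$. By Jensen's inequality,

$$\|\mu\|^2-2cD\le\|\mathbb E[g-cT(g)]\|^2\le\sum_i(1-\gamma_i)\,\mathbb E(g_i^*)^2.$$

Let $z_i$ be the average of $\mathbb E(g_i^*)^2$ over the $R$ rounds. This sequence is nonincreasing, and $z_i\le C^2i^{-2\alpha}$. By (5) and Assumption 2,

$$Y\le2c\varepsilon+\sum_i(1-\gamma_i)z_i,\qquad\sum_iz_i\le Y+s^2.$$

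Adding these gives $\sum_i\gamma_iz_i\le s^2+2c\varepsilon$. Thus $z_1\le(s^2+2c\varepsilon)/\gamma_1$, and $z_i\le(s^2+2c\varepsilon)/\kappa(c)$ for $i\ge k$. Letting $\varepsilon\to0$ yields

$$\mathcal E\le\frac{s^2}{\gamma_1}\sum_{i\le k}(1-\gamma_i)+\sum_{i>k}\min\left\{\frac{s^2}{\kappa(c)},\,C^2i^{-2\alpha}\right\}.\tag{15}$$

If $K\in\{0,k\}$, the choice $c=1/p_1$ gives the upper bound in (a).

In general, $\sum_ip_i=\mathbb EK=p_1\bar k$ and $\sum_ip_i^2=\mathbb E\min(K,K')=p_1^2\bar k(1-G)$. With $u=cp_1$, it follows that

$$\kappa(c)=\bar k\big(2u-(1-G)u^2\big).$$

The supremum over $0<u<2$ is $\bar k/(1-G)$ if $G\le1/2$, and $4G\bar k$ otherwise. For fixed $c$, the first term of (15) is $o(\Phi(s^2))$. Applying (14) and then optimizing $c$ proves (c) and the upper bound in (b).

*2) Lower bound in (a).* Put $a_i=\min(s/\sqrt k,Ci^{-\alpha})$ and fix $\rho\in(0,1)$. Let $g_i=\pm a_i$ with fair signs for $i\le k$, and let $g_i=(1-\rho)a_i$ for $k<i\le I$. The variance is at most $s^2$, and every uploaded coordinate has mean zero. Apply Lemma 2, and let $\rho\to0$ and $I\to\infty$.

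*3) Lower bound in (b).* Let $c_*=\sum_ip_i/\sum_ip_i^2$, so that $c_*p_1=1/(1-G)\le2$. Fix $\rho\in(0,1/2)$ and put $y_i=1-c_*p_i-\rho$. Then $|y_i|\le1+\rho$ and $\sum_ip_iy_i=-\rho\,\mathbb EK$.

Choose numbers $1+2\rho\ge u_1>\cdots>u_k>1+\rho$, and form $k$ blocks of $d$ coordinates each. In block $i$, one uniformly chosen coordinate equals $u_it$, and the others equal $y_it$. For $kd<i\le I$, set $g_i=\min(t,Ci^{-\alpha})$.

The chosen coordinate of block $i$ has rank $i$. Hence

$$D=t^2\sum_{i\le k}p_iu_i\left(y_i+\frac{u_i-y_i}d\right).$$

As $d\to\infty$ and all $u_i\to1+\rho$, the sum tends to $-\rho(1+\rho)\mathbb EK<0$. Fix $d$ and the $u_i$, independently of $t$, so that $D<0$.

The variance is at most $t^2\sum_{i\le k}(u_i-y_i)^2\le t^2\kappa_\rho$, where $\kappa_\rho=\sum_{i\le k}(c_*p_i+3\rho)^2$. Set $t^2=s^2/\kappa_\rho$. The first $kd$ entries of $g-\theta\mu$ have magnitude at most $4t$. Thus $g-\theta\mu\in\mathcal C$ once $s$ is small enough that $4t\le C(kd)^{-\alpha}$.

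Lemma 2 with $I\to\infty$, followed by (14), gives $\mathcal E\ge(1-o(1))\Phi(s^2/\kappa_\rho)$. Finally, $\kappa_\rho\to c_*^2\sum_ip_i^2=\kappa$ as $\rho\to0$. □

## Appendix F: Proofs of Corollaries 1 and 2

*Corollary 1(a).* Let $K\le k$. For small $s$ we have $2^j>k$, so $A=s^2H$. Also $\omega_m\le\mathbb EK/m$, with equality for $m\ge k$. The expression $C^2m^{-\beta}+ms^2H/\mathbb EK$ is minimized at $m\asymp\big(C^2\mathbb EK/(s^2H)\big)^{1/(2\alpha)}$, which exceeds $k$ for small $s$. Substitution in Theorem 2 proves the claim.

*Corollary 1(b).* By Remark 1, assume $K\ge1$. Here $j=0$. Put $\Gamma=C^2\,\mathbb E\max(K,K')^{-\beta}$. Inequality (9) gives $\Gamma\lesssim A\le\mathcal B$.

Conversely, the event that $K$ and $K'$ share an octave gives $\Gamma\gtrsim\sum_\ell\pi_\ell^2e_\ell$. Let $\lambda$ be the largest index with $W_\lambda\ge1/2$. Then $\mathbb P(\max(K,K')<2^{\lambda+1})>1/4$, so $\Gamma\gtrsim e_\lambda$. Therefore

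$$A\le2\sum_{\ell\le\lambda}\pi_\ell^2e_\ell+e_\lambda\lesssim\Gamma.$$

Since $\omega_{2^\lambda}\ge1/2$, we obtain $\mathcal B\le e_\lambda+2A\lesssim\Gamma$.

*Corollary 2(a).* We have $\bar k\ge k$. For nonconstant $K$, either $\bar k>k$ or $G>0$. The length $\bar k/(1-G)$ in Theorem 3(b), or $4G\bar k$ in Theorem 3(c), is thus strictly larger than $k$.

*Corollary 2(b).* From $\pi_\ell=W_\ell-W_{\ell+1}$,

$$\sqrt{W_\ell}-\sqrt{W_{\ell+1}}\le\sqrt{h_\ell}\le2\big(\sqrt{W_\ell}-\sqrt{W_{\ell+1}}\big).$$

We have $W_0=1$, and Markov's inequality gives $W_d\le1/4$ for $d=\lceil\log_2(4k)\rceil$. Telescoping yields $\sqrt H\ge1/(2d)$. Hence $\mathbb EK/H\le4kd^2$.

For the converse, let $K$ take values in $\{1,2,4,\dots,2^{d-1}\}$ with $W_\ell=(1-\ell/d)^2$ for $\ell\le d$. Then $H\le4/d^2$, and

$$\mathbb EK=\frac{2^d}{d^2}\sum_{i=1}^d(2i-1)2^{-i}\in\left[\frac{2^{d-1}}{d^2},\ \frac{3\cdot2^d}{d^2}\right].$$

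Take the largest $d\ge1$ for which this mean is at most $k$. Then $3\cdot2^{d+1}/(d+1)^2>k$. This implies $\mathbb EK\ge k/12$ and $d\ge\frac12\log_2k$, so $\mathbb EK/H\gtrsim k\log^2k$. □

## Appendix G: Proof of Proposition 1

Condition on the past. Let $(K,g)$ be the length and gradient of a uniformly chosen vehicle, with $\mu=\mathbb Eg$ and $\xi=g-\mu$. Define $D$ using their joint law. Inequalities (5) and (12) remain valid.

For every $k$,

$$\langle\mu,\Psi_k(g)\rangle=\|\Psi_k(g)\|^2-\langle\xi,\Psi_k(g)\rangle\ge\tfrac12\|\Psi_k(g)\|^2-\tfrac12\|\xi\|^2.$$

The map $v\mapsto\|\Psi_k(v)\|$ is a maximum of seminorms, so $\|\Psi_k(\mu)\|^2\le2\|\Psi_k(g)\|^2+2\|\xi\|^2$. Together these give

$$\|\Psi_k(\mu)\|^2\le4\langle\mu,\Psi_k(g)\rangle+4\|\xi\|^2.$$

This holds pointwise, so we may set $k=K$ and take expectations to obtain $\omega\|\Psi_m(\mu)\|^2\le4D+4s^2$. Divide by $\omega\le1$, add (12), average over the rounds, and apply (5). □
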